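# Truthful Validation Data in Collaborative Machine Learning Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collaborative market of Ohrimenko, Tople and Tschiatschek, a party's validation set is its bid. The party pays for the accuracy gain measured on that set, and Shapley values divide the money. Customized models are meant to keep the bid honest. We ask which customizations do so when payments are Shapley values of the delivered gains. We show that all of them obey an exact law: diluting a task acts like dropping data owners at random. We then construct a truthful market that orders the owners by uniform random prices and trains on the best prefix. On every task, it gives the buyer at least as much utility as any truthful rule based on validation scores. It is asymptotically efficient under power-law learning curves. In contrast, when $n$ similar owners supply complementary data, every truthful market delivers only an $O(1/n)$ fraction of the attainable gain. Finally, we show that under Shapley payments truthful validation data and robustness to replication are incompatible.

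## 1 Introduction

Suppose that several hospitals pool their records to train diagnostic models. In the marketplace of Ohrimenko, Tople and Tschiatschek (2019), henceforth OTT, each hospital specifies the model it wants by submitting validation data. It pays for the improvement measured on this data and is paid for the improvements it brings to others.

The hospital therefore controls the measurement that sets its bill. If it pads its validation set with cases on which all models perform equally, the ranking of the models stays the same and every measured improvement shrinks. A market that returns the best model would give it away almost for free.

OTT recognize that validation data is an implicit bid. Their remedy is *customization*: the delivered model depends on the submitted task, so that a false task should buy a worse model. They prove robustness to replication for their payments, but support the incentive for honest validation data only informally. To our knowledge, the following question has not been studied.

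> Can any customization make honest validation data optimal under Shapley payments? If so, which one is best, and how much accuracy does it give up?

Two requirements compete here. Once the delivered models are fixed, truthfulness determines the buyer's price. So does the Shapley formula. The two prices must agree for every task and every set of participants.

Our results are as follows.

1. *A truthful market.* We give a market that is truthful for arbitrary datasets and learning algorithms. It trains on only $n$ coalitions per task, and its expected payments are exact Shapley values (Theorem 1).
2. *Structure and optimality.* Every truthful customization satisfies a dropout law (Theorem 2). We use it to prove that our market maximizes the buyer's utility task by task, with no prior over tasks (Theorem 3).
3. *The cost of truthfulness.* In large markets the loss vanishes for substitutable data. For complementary data almost all of the gain is lost, under any truthful customization (Theorem 4).
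4. *Replication.* Under OTT's assumptions, their payment rule is truthful only if it delivers no gain (Theorem 5). Every truthful Shapley market that delivers some gain rewards replication (Theorem 6).

Complete proofs are in the appendix.

## 2 Background and Notation

**Tasks and accuracy.** Examples are pairs in $\Omega\times[K]$, where $\Omega$ is a finite input space. A *task* $p$ is a probability distribution on examples, that is, a weighted validation set. The accuracy of a classifier $h$ is $\mathcal G(p,h)$. Fix a *null task* $p_0$ whose labels are uniform and independent of the input. Every classifier has accuracy $1/K$ on it. The *dilution* of $p$ by $\lambda\in[0,1]$ is $p_\lambda=\lambda p+(1-\lambda)p_0$.

**Candidate models.** Fix a party $i$ in the set $\mathbf M$ of parties and call it the *buyer*. The other $n\ge1$ parties form the set $N$ of *partners*. We write $S+j$ and $S-j$ for adding and removing a party.

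Let $h_0$ be the buyer's own model. For $S\subseteq N$, let $\mathcal H_S$ be the set of classifiers that the market can build from the data of the buyer and of $S$. We assume only that $\mathcal H_\emptyset=\{h_0\}$ and that $\mathcal H_R\subseteq\mathcal H_S$ for $R\subseteq S$. The candidates may include fine-tuned, noisy or deliberately damaged models. Define
$$\theta_h(p)=\mathcal G(p,h)-\mathcal G(p,h_0),\qquad g_S(p)=\max_{h\in\mathcal H_S}\theta_h(p)\in[0,1].$$
We call $\theta(p)$ the *score vector* and $g_S$ the *attainable gain*. The set of score vectors is convex, and $\theta(p_\lambda)=\lambda\theta(p)$.

**Shapley values.** The Shapley value $\phi_j(v)$ is the expected marginal contribution of $j$ to its predecessors in a uniformly random order (Shapley 1953). If $v(S)=\sum_{T\subseteq S}c_T$, then $\phi_j(v)=\sum_{T\ni j}c_T/|T|$ (Harsanyi 1963).

## 3 A Marketplace with Strategic Validation Data

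Let $\mathcal M^j_T$ be the model that coalition $T$ builds for the task $\mathcal V_j$ of party $j$. In OTT's multi-task market, party $j$ pays its gain $a_j=\mathcal G(\mathcal V_j,\mathcal M^j_{\mathbf M})-\mathcal G(\mathcal V_j,\mathcal M^j_{\{j\}})$. The revenue is divided in proportion to the Shapley values of
$$w(T)=\sum_{j\in\mathbf D}\mathcal G(\mathcal V_j,\mathcal M^j_T)+\sum_{j\in T}\big[\mathcal G(\mathcal V_j,\mathcal M^j_T)-\mathcal G(\mathcal V_j,\mathcal M^j_{\{j\}})\big],\tag{1}$$
where $\mathbf D$ indexes the distinct tasks.

The first sum credits a party for its stand-alone accuracy on a task of its own choice, although nobody pays for that accuracy. We keep only the second sum, whose Shapley values add up to the revenue without rescaling. Theorem 5 treats (1) in full. The second sum has one term per task, so by linearity we can study each buyer separately.

**Definition 1 (Customization).** A *customization* assigns to each $S\subseteq N$ and each reported task $p$ a distribution $x_S(p)$ on $\mathcal H_S$. Its *delivered gain* $W_S(p)=\langle x_S(p),\theta(p)\rangle$ must be nonnegative.

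Here $x_S$ is what the buyer receives when its partners are exactly $S$. Thus the value of a coalition is what it would deliver as a market of its own.

**Payment division.** With partners $S$, the buyer's task defines a game $v$ on $S+i$ by $v(R+i)=W_R(p)$ and $v(R)=0$ for $R\subseteq S$. The buyer pays $\phi_j(v)$ to each $j\in S$. As in OTT, a unit of accuracy is worth a unit of money. We take parties to be risk neutral. An honest buyer's utility is then
$$U_S(p)=W_S(p)-\sum_{j\in S}\phi_j(v)=\phi_i(v).$$

### 3.1 Desired Properties

Balance and symmetry follow from the use of Shapley values. The remaining requirement is that a buyer with task $p$ should not gain by reporting $q$, for which it would pay $W_S(q)-U_S(q)$.

**Definition 2 (Truthfulness).** A customization is *truthful* if for all $S\subseteq N$ and all tasks $p,q$,
$$U_S(p)\ \ge\ U_S(q)+\langle x_S(q),\theta(p)-\theta(q)\rangle.\tag{2}$$

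## 4 Market Instantiation

The *prefix market* with partners $S$ runs as follows after all data has been submitted.

1. Each $j\in S$ receives an independent uniform mark $\xi_j\in[0,1]$.
2. A set $R\subseteq S$ has price $\pi(R)=\max_{j\in R}\xi_j$, with $\pi(\emptyset)=0$.
3. The partners are sorted by increasing mark. The market selects the shortest prefix $R$, possibly empty, that maximizes $g_R(p)-\pi(R)$.
4. The buyer receives a best model in $\mathcal H_R$ for its report. It pays $\pi(R)$ to the last partner of $R$.

Let $x^*$ be the resulting customization and $W^*$ its delivered gain. Step 4 makes no use of the Shapley formula, but it reproduces that formula in expectation.

**Theorem 1.** *In the prefix market, the expected payment to each partner is its Shapley value in the game of delivered gains $W^*$. The customization $x^*$ is truthful, and the buyer's utility is*
$$U^*_S(p)=\mathbb E\max_{R\subseteq S}\Big(g_R(p)-\max_{j\in R}\xi_j\Big).\tag{3}$$
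*For every realization of the marks, honest reporting is optimal and gives nonnegative utility.*

For example, suppose that a gain $a$ needs all $n$ partners. The model is then delivered with probability $a^n$, and each of the $n+1$ parties obtains expected utility $a^{n+1}/(n+1)$ from this task.

The market also rewards the submission of training data. The hypothesis below is OTT's monotonicity assumption.

**Corollary 1.** *Run the prefix market for every party's task. Suppose that withholding data never raises a coalition's best accuracy on a true or reported task. Then, whatever the others submit, no party gains in expectation by withholding training data, misreporting its task, or doing both.*

## 5 Truthful Training over Multi-Party Data

We now turn to arbitrary truthful customizations.

**The dropout law.** Let $S_\lambda$ be the random subset of $S$ that keeps each partner independently with probability $\lambda$.

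**Theorem 2.** *Every truthful customization satisfies, for all $S$, $p$ and $\lambda\in[0,1]$,*
$$W_S(p_\lambda)=\lambda\,\mathbb E\,W_{S_\lambda}(p),\qquad U_S(p)=\int_0^1W_S(p_\lambda)\,\frac{d\lambda}{\lambda}.\tag{4}$$

A buyer with task $p$ that reports $p_\lambda$ has true gain $W_S(p_\lambda)/\lambda$. So if it pads its validation set to twice the size, it must be served exactly as well as if each partner had left with probability one half. This holds however the models are built.

**The optimal customization.** Call a task $p$ *graded* if, for every $t>0$ that occurs as a score, some example is classified correctly by exactly those $h\in\mathcal H_N$ with $\theta_h(p)\ge t$. The example need not lie in the support of $p$.

Call a rule *score-based* if it chooses among the candidates using only their score vector. Such a rule is called truthful if it is truthful whatever predictions the candidates make. The prefix market is an example.

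**Theorem 3.** *For every truthful customization, every $S$ and every graded task $p$,*
$$U_S(p)\le U^*_S(p).$$
*For a truthful score-based rule, this holds on every task.*

The proof is a maximum principle. Where a competitor's advantage in utility is largest, the Shapley formula forces it to deliver more gain as well. Truthfulness then produces a nearby task on which its advantage is larger still.

By (4), the ratio $U_S(p)/g_S(p)$ is the average over $\lambda\in[0,1]$ of the efficiency $W_S(p_\lambda)/g_S(p_\lambda)$. The prefix market therefore also maximizes average efficiency over the dilutions of each graded task.

In general, no rule maximizes the delivered gain on all tasks at once. By Theorem 3, (4) and continuity, such a rule would have $W=W^*$ on graded tasks. But for $g_{\{1\}}=g_{\{2\}}=1/2$ and $g_{\{1,2\}}=1$ the prefix market delivers $7/8$, and it delivers $1$ if the one-partner models are removed from its candidates.

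**The cost of truthfulness.** Fix $p$. Let $r(S)$ be the probability of the examples on which $h_0$ is wrong and some model in $\mathcal H_S$ is right. We have $g_S\le r(S)$. Equality holds when each coalition trains one model and adding data never spoils a correct prediction.

**Theorem 4.**

*(a) Let $\bar g_k$ be the average attainable gain of $k$ partners. Then $W^*_N(p)\ge\bar g_k-k/(n+1)$ for every $k\le n$.*

*(b) Let $y_j\ge0$, write $y(S)=\sum_{j\in S}y_j$, and suppose that $a=y(N)<1$. Assume either that $r(S)\le y(S)$ for all $S$, or that $p$ is graded and $g_S(p)\le y(S)$ for all $S$. Then every truthful customization has*
$$W_N(p)\le\frac{4}{(1-a)^2}\sum_{j\in N}y_j^2 .$$

*(c) If $g_S(p)=y(S)$ for all $S$, then $W^*_N(p)\ge\sum_jy_j^2$.*

If $\bar g_k\ge g_N-Ck^{-\alpha}$, then part (a) with $k=\lceil n^{1/(1+\alpha)}\rceil$ shows that the prefix market loses only $O(n^{-\alpha/(1+\alpha)})$.

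Part (b) covers complementary data, which OTT model by supermodularity. The Shapley vector $y$ of a monotone supermodular game $r$ with $r(\emptyset)=0$ satisfies $y\ge0$, $y(S)\ge r(S)$ and $y(N)=r(N)$ (Shapley 1971). So suppose that $r=g$ is supermodular, with a fixed total gain $a<1$ and symmetric partners. Then no truthful customization delivers more than
$$\frac{4a^2}{(1-a)^2\,n},$$
even though the gain $a$ is attainable. This bound needs neither gradedness nor score-based rules. Part (c) shows that the order $1/n$ is attained.

## 6 Robustness to Replication

A market is robust to replication if no party profits by entering a second time with the same data and task. OTT seek both this property and honest validation data.

We first consider their exact rule (1). We read $\mathcal M^j_\emptyset$ as a classifier trained on no data and normalize Shapley values to sum to one. The models may be arbitrary randomized functions of the reports.

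**Theorem 5.** *Use OTT's payment rule, and let all partners submit the null task. Assume, as OTT do, that replicas do not change any coalition's model. Suppose that honest reporting is optimal for the buyer on every task, however often the partners are replicated. Then $a_i=0$ on every task $p$ for which $T\mapsto\mathcal G(p,\mathcal M^i_T)$ is monotone and supermodular on the original parties.*

One might try to escape by letting replicas affect training, as they do in the prefix market. In the marketplace of §3 this does not help, whatever the shape of the gains.

**Theorem 6.** *Consider a truthful customization and a task $p$ with $W_S(p)>0$ for some $S\subseteq N$. Let $j$ belong to such a set of minimum size. Add a replica $j'$, and extend the customization in any truthful way with $W_{R+j'}=W_{R+j}$ for all $R\subseteq N-j$. Let $I(\lambda)$ be the income of $j$ from the task $p_\lambda$ before replication, and let $I'(\lambda)$ be the joint income of $j$ and $j'$ afterwards. Then $I(\lambda)>0$ for small $\lambda>0$, and*
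$$\liminf_{\lambda\downarrow0}I'(\lambda)/I(\lambda)\ge2.$$

If the task of $j$ is null, neither of its identities pays anything as a buyer. Replication is then strictly profitable.

## 7 Related Work

**Machine learning marketplaces.** The market, the view of validation data as a bid, and the idea of customization are due to OTT. Agarwal, Dahleh and Sarkar (2019) obtain truthful scalar bids by degrading the data and charging Myerson payments. They explicitly assume that buyers do not alter their prediction task, and they use Shapley values only among sellers. Here the task itself is the private information, and the Shapley value also sets the price. Zhao (2026) observes that verified evaluation still leaves the choice of test population to the buyer.

**Truthful Shapley values.** The closest recent work is by Sim et al. (2026). They combine semivalue fairness with truthful training data in a Bayesian model, using a validation set hidden from the parties. When the parties supply the validation data, they remove each party's own validation set from its reward and relax fairness. We keep exact Shapley values on validation data that the party controls, and we need no prior. Their result covers fabricated training data, which Corollary 1 does not. Fan, Rotello and Karimireddy (2025) show that Shapley payments lead sellers to misreport costs.

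**Replication.** Han et al. (2020) show that Shapley values reward replication in submodular games. Burnat and Davidson (2026) prove that exact Shapley fairness excludes unrestricted false-name-proofness. Supermodular gains are the case in which OTT obtain robustness. Theorem 6 shows that truthfulness removes this case too, even when the designer controls the game through customization.

**Mechanism design.** With one partner, the prefix market is the random posted price of Becker, DeGroot and Marschak (1964). Babaioff, Feng and Manaker Morag (2025) study the efficiency of fair and truthful bilateral trade under a prior. We use the envelope argument of Myerson (1981) and the potential of Hart and Mas-Colell (1989). The uniform marks echo Owen's (1972) formula for the Shapley value. We know of no earlier form of the dropout law, the prefix market with several partners, or its optimality.

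## 8 Future Work

*Restricted tasks:* On tasks that are not graded, we have not determined the best rule that inspects individual predictions. Theorems 2, 4 and 6 still constrain it. *Other payments:* Theorem 4(b) raises the question of how far payments must depart from Shapley values for a large market with complementary data to be useful. *Repeated trade:* Our buyers trade once and use the model as delivered. Buyers who return and combine models need a separate analysis.

## Appendix A. Proof Details

We begin with two lemmas that are used throughout. For a customization and a task, define the dividends $d_T$ by $W_S=\sum_{T\subseteq S}d_T$ for all $S\subseteq N$. The first lemma says that the buyer's utility is the Hart–Mas-Colell potential of its game.

**Lemma 1.** *We have $U_S=\sum_{T\subseteq S}d_T/(|T|+1)$, and partner $j\in S$ is paid $U_S-U_{S-j}$. Consequently*
$$W_S=(|S|+1)U_S-\sum_{j\in S}U_{S-j},\tag{5}$$
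*and these equations determine $U$ from $W$.*

*Proof.* In the buyer's game, $T+i$ has dividend $d_T$, and sets without $i$ have dividend zero. The Shapley value shares each dividend equally among the members of its set, which gives both formulas. The values sum to $W_S$, which is (5). Uniqueness follows by induction on $|S|$. ∎

**Lemma 2.** *For a truthful customization, $U_S$ and $W_S$ are continuous functions of the restriction of the score vector to $\mathcal H_S$. The function $U_S$ is coordinatewise nondecreasing. For every score vector $\theta$ and $0<\lambda\le1$,*
$$\lambda\,\frac{d}{d\lambda}U_S(\lambda\theta)=W_S(\lambda\theta).\tag{6}$$

*Proof.* Since $x_S(q)$ is a probability vector on $\mathcal H_S$, inequality (2) gives monotonicity and
$$|U_S(p)-U_S(q)|\le\max_{h\in\mathcal H_S}|\theta_h(p)-\theta_h(q)|.$$
The claim about $W_S$ follows from (5).

Apply (2) in both directions to $\lambda\theta$ and $\mu\theta$, where $0<\lambda<\mu\le1$. This gives
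$$\frac{W_S(\lambda\theta)}{\lambda}\le\frac{U_S(\mu\theta)-U_S(\lambda\theta)}{\mu-\lambda}\le\frac{W_S(\mu\theta)}{\mu}.$$
Continuity of $W_S$ yields (6). ∎

In view of Lemma 2, we use tasks and score vectors interchangeably as arguments of $U_S$ and $W_S$.

## Appendix B. The Prefix Market: Proof Details

**Proof of Theorem 1.** Fix $p$ and put $Y_S=\max_{R\subseteq S}(g_R-\pi(R))\ge0$. Every set is contained in a prefix with the same price, and $g$ is monotone. So the maximum is attained at a prefix, and an honest buyer obtains $Y_S$. Any other report yields a model in some $\mathcal H_R$ at price $\pi(R)$, and hence utility at most $Y_S$.

It remains to identify the expected payments. Fix $j\in S$ and condition on the other marks. Almost surely these marks are distinct and positive, and neither a mark nor a difference of two marks has the form $g_R-g_{R'}$.

Let $f(t)$ be the value of $Y_S$ when $\xi_j=t$. This function is continuous and piecewise linear. For all but finitely many $t$, the best prefix is unique and locally constant, so
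$$f'(t)=-\mathbf 1\{j\text{ is last in the selected prefix}\}.$$
At $t=1$, every set containing $j$ has $g_R-\pi(R)\le0$. Hence $f(1)=Y_{S-j}$. Integrating by parts, the conditional expected payment to $j$ is
$$-\int_0^1tf'(t)\,dt=\int_0^1f(t)\,dt-Y_{S-j}.$$
Its unconditional expectation is therefore $\mathbb EY_S-\mathbb EY_{S-j}$.

The delivered gain is the buyer's utility plus its payments, so
$$W^*_S=\mathbb EY_S+\sum_{j\in S}(\mathbb EY_S-\mathbb EY_{S-j}).$$
Thus $S\mapsto\mathbb EY_S$ solves (5). By Lemma 1 it equals the buyer's Shapley value $U^*_S$, and the expected payments equal the partners' Shapley values. This holds for every report, so averaging the first paragraph over the marks gives (2). ∎

**Proof of Corollary 1.** As a buyer, a deviating party pays $\pi(R)$ for some $R$. On its true task, the model it receives is no better than the best model available from $R$ with its full data. So the deviation does not help it as a buyer.

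As a partner $j$ of another buyer, it earns $U^*_S-U^*_{S-j}$ in expectation. Its reported task affects neither term, and its data does not affect the second. By (3), withholding data cannot increase the first. ∎

## Appendix C. Truthful Training: Proof Details

**Proof of Theorem 2.** Let $\theta=\theta(p)$. Substitute the dividend expansions of $U_S$ and $W_S$ into (6). The result holds for every $S$, so Möbius inversion gives
$$\lambda\,\frac{d}{d\lambda}d_T(\lambda\theta)=(|T|+1)\,d_T(\lambda\theta)$$
for every $T$. Hence
$$d_T(\lambda\theta)=\lambda^{|T|+1}d_T(\theta).\tag{7}$$
For $T\subseteq S$ we have $\Pr[T\subseteq S_\lambda]=\lambda^{|T|}$. Summing (7) over $T\subseteq S$ gives the first identity in (4). The second follows by integrating (6), since $U_S(0)=0$. ∎

For the optimality proof we need a supply of possible reports. Write $\theta_+=\max(\theta,0)$.

**Lemma 3.** *Let $\theta$ be the score vector of a graded task. Let $\Gamma$ consist of the vectors $f\circ\theta_+$, where $f:[0,1]\to[0,1]$ is nondecreasing and $f(0)=0$. Then $\Gamma$ is a compact set of score vectors.*

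*Proof.* Let $t_1<\dots<t_l$ be the positive entries of $\theta$, and put $t_0=0$. The vector $e_k=\mathbf 1\{\theta\ge t_k\}$ is the score vector of the example that gradedness provides for $t_k$, because $h_0$ is wrong on that example. Moreover,
$$f\circ\theta_+=\sum_k\big(f(t_k)-f(t_{k-1})\big)e_k.$$
So $\Gamma$ is the convex hull of $0,e_1,\dots,e_l$. ∎

**Proof of Theorem 3.** Let $\theta=\theta(p)$ and let $\Gamma$ be as in Lemma 3. We show by induction on $|S|$ that $\Delta_S=U_S-U^*_S\le0$ on $\Gamma$. For $S=\emptyset$ both utilities vanish.

Suppose that $\Delta_S$ attains a positive maximum over $\Gamma$ at $\eta$. By (5) and the induction hypothesis,
$$W_S(\eta)-W^*_S(\eta)\ge(|S|+1)\Delta_S(\eta)>0.\tag{8}$$
Put $c=1$ if $\max_{h\in\mathcal H_S}\eta_h=1$, and $c=0$ otherwise. For small $\varepsilon>0$, let $\eta'$ be the vector $\eta+\varepsilon(\eta-c)$ with each entry clipped to $[0,1]$. This transformation of the entries is nondecreasing and fixes $0$, so $\eta'\in\Gamma$. We claim that
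$$\eta'_h-\eta_h\ge\varepsilon(\eta_h-c)\qquad(h\in\mathcal H_S),\tag{9}$$
with equality on the support of $x^*_S(\eta')$.

- If $c=0$, no entry in $\mathcal H_S$ is clipped once $\varepsilon$ is small.
- If $c=1$, entries are clipped only at zero, which gives (9). Some $h\in\mathcal H_S$ has $\eta'_h=1$, so at $\eta'$ we have $Y_S\ge1-\pi(S)>0$ almost surely. The selected model therefore has a positive score, and its entry was not clipped.

Truthfulness of $x$ and (9) give
$$U_S(\eta')-U_S(\eta)\ge\varepsilon\big(W_S(\eta)-c\big).$$
Equality in (9) means that $\eta'_h-\eta_h=\frac{\varepsilon}{1+\varepsilon}(\eta'_h-c)$. Truthfulness of $x^*$ therefore gives
$$U^*_S(\eta')-U^*_S(\eta)\le\langle x^*_S(\eta'),\eta'-\eta\rangle=\frac{\varepsilon}{1+\varepsilon}\big(W^*_S(\eta')-c\big).$$
Subtract, divide by $\varepsilon$, and use the continuity of $W^*_S$. By (8),
$$\liminf_{\varepsilon\downarrow0}\frac{\Delta_S(\eta')-\Delta_S(\eta)}{\varepsilon}\ge W_S(\eta)-W^*_S(\eta)>0.$$
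This contradicts the choice of $\eta$ and completes the induction.

The vectors $\theta$ and $\theta_+\in\Gamma$ have the same attainable gains. Lemma 2 and (3) now give
$$U_S(\theta)\le U_S(\theta_+)\le U^*_S(\theta_+)=U^*_S(\theta).$$

Finally, consider a truthful score-based rule. It is truthful on an instance in which every pattern of right and wrong answers among the candidates occurs on some example. On that instance all tasks are graded, and every score vector of the original instance occurs. Both utilities depend only on the score vector, so the bound holds on every task. ∎

**Proof of Theorem 4.** *(a)* The prefix of length $k$ is a uniformly random set of $k$ partners, and its expected price is $k/(n+1)$. Hence $W^*_N\ge U^*_N\ge\bar g_k-k/(n+1)$.

*(b)* Let $\theta=\theta(p)$. We first find a vector $\eta\ge\theta_+$ with the following property.

(∗) If $\lambda\ge0$ and $\lambda y(S)\le1$, then $\lambda\eta$ agrees on $\mathcal H_S$ with a score vector.

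Under the first hypothesis, let $\eta_h$ be the probability that $h$ is right and $h_0$ is wrong. If $r(S)=0$, then $\eta$ vanishes on $\mathcal H_S$. Otherwise, condition $p$ on the event that defines $r(S)$. The resulting task has scores $\eta/r(S)$ on $\mathcal H_S$, and diluting it by $\lambda r(S)\le1$ gives (∗). Under the second hypothesis, take $\eta=\theta_+$ and use the score vector $\min(1,\lambda\eta)\in\Gamma$.

By Lemma 2, $W_S(\lambda\eta)$ is well defined in the range of (∗). We compare it with
$$B_S(\lambda)=\sum_{T\subseteq S}|T|!\;\lambda^{|T|+1}\,y(T)\prod_{j\in T}y_j .$$
This function has two properties.

- It satisfies $B_S(\mu\lambda)=\mu\,\mathbb EB_{S_\mu}(\lambda)$ for $\mu\in[0,1]$, term by term.
- If $\lambda y(S)=1$, then $B_S(\lambda)=1$. This is the birthday identity. Draw partners independently with probabilities $\lambda y_j$ until one repeats. The term for $T$ is the probability that the set of partners drawn is $T$.

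We claim that $W_S(\lambda\eta)\le B_S(\lambda)$ whenever $\lambda y(S)\le1$, and use induction on $|S|$. If $y(S)=0$, both sides vanish. Otherwise put $L=1/y(S)$. At $\lambda=L$, the claim holds for $S$ because $W_S\le1$, and for its proper subsets by induction. For $\mu\in[0,1]$, Theorem 2 then gives
$$W_S(\mu L\eta)=\mu\,\mathbb EW_{S_\mu}(L\eta)\le\mu\,\mathbb EB_{S_\mu}(L)=B_S(\mu L),$$
which proves the claim.

Put $\sigma=\sum_jy_j^2$. Expand $y(T)$ and use $m!\sum_{|R|=m}\prod_{j\in R}y_j\le a^m$. For $\lambda a<1$ this yields
$$B_N(\lambda)\le\lambda^2\sigma\sum_{m\ge0}(m+1)(\lambda a)^m=\frac{\lambda^2\sigma}{(1-\lambda a)^2}.$$
Let $b=2/(1+a)$, so that $b>1$ and $ba<1$. By (4),
$$U_N(b\eta)=\int_0^bW_N(\lambda\eta)\frac{d\lambda}{\lambda}\le b\sigma\int_0^b\frac{d\lambda}{(1-\lambda a)^2}=\frac{b^2\sigma}{1-ba}.$$
On the other hand, $b\eta\ge b\theta$. Also $U_N(\theta)\ge0$, because it is an average of delivered gains. So (2) gives $U_N(b\eta)\ge(b-1)W_N(\theta)$. Combining the two bounds,
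$$W_N(\theta)\le\frac{b^2\sigma}{(b-1)(1-ba)}=\frac{4\sigma}{(1-a)^2}.$$

*(c)* Suppose that $\xi_j<y_j$ and that a prefix omits $j$. Extending it up to $j$ adds at least $y_j$ to the gain and at most $\xi_j$ to the price. So the selected prefix contains $j$ with probability at least $y_j$, and $W^*_N\ge\sum_jy_j^2$. ∎

## Appendix D. Replication: Proof Details

**Proof of Theorem 5.** Let each partner appear $k$ times, and let $P_k(q)$ be the buyer's net payment on report $q$. By assumption, the distribution $x(q)$ of the delivered model does not depend on $k$.

As in Lemma 2, truthfulness implies that
$$u_k(\lambda)=\lambda\langle x(p_\lambda),\theta(p)\rangle-P_k(p_\lambda)$$
is convex on $[0,1]$, with the bounded subgradient $\langle x(p_\lambda),\theta(p)\rangle$. A null report produces no revenue, so $u_k(0)=0$. Integrating the subgradient shows that $u_k(1)$, and therefore $P_k(p)$, does not depend on $k$.

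Write $F(T)=\mathcal G(p,\mathcal M^i_T)$, in expectation over the model, and suppose that $a_i=F(\mathbf M)-F(\{i\})>0$. Null tasks add only a constant to (1). Up to that constant,
$$w(T)=F(T)+\mathbf 1\{i\in T\}\big(F(T)-F(\{i\})\big).$$
In a replicated market, a coalition has the value of the original parties represented in it. So for every $k$ the Shapley values sum to $Z=F(\mathbf M)-F(\emptyset)+a_i>0$. If $\phi^{(k)}$ is the buyer's Shapley value, then $P_k(p)=a_i(1-\phi^{(k)}/Z)$. Hence $\phi^{(k)}$ does not depend on $k$.

In a random order, the buyer is preceded by a copy of every partner with probability at least $1-n/(k+1)$. Therefore
$$\lim_{k\to\infty}\phi^{(k)}=F(\mathbf M)-F(N)+a_i.$$
For $k=1$, the buyer's marginal contribution to $R\subseteq N$ is
$$\big(F(R+i)-F(R)\big)+\big(F(R+i)-F(\{i\})\big).$$
The first bracket is at most $F(\mathbf M)-F(N)$ by supermodularity. The second is at most $a_i$ by monotonicity, and it is zero for $R=\emptyset$. So $\phi^{(1)}$ is strictly below the limit, a contradiction. ∎

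**Proof of Theorem 6.** Evaluate all gains and dividends at $p$. Let $m$ be the minimum size of a set $S\subseteq N$ with $W_S>0$. For $T\subseteq N$ we have $d_T=0$ if $|T|<m$, and $d_T=W_T\ge0$ if $|T|=m$. By Lemma 1 and (7),
$$I(\lambda)=\sum_{j\in T\subseteq N}\frac{\lambda^{|T|+1}d_T}{|T|+1}=\beta\lambda^{m+1}+O(\lambda^{m+2}),$$
where $\beta>0$ by the choice of $j$.

The assumption on the extension gives $d_{R+j'}=d_{R+j}$ for $R\subseteq N-j$. Hence $I'=2I+2J$, where
$$J(\lambda)=\sum_{T\supseteq\{j,j'\}}\frac{\lambda^{|T|+1}d_T}{|T|+1}.$$
Let $m'$ be the minimum size of a set $T\supseteq\{j,j'\}$ with $W_T>0$, or $\infty$ if there is none. If $T\supseteq\{j,j'\}$ and $|T|\le\min(m,m')$, then $W$ vanishes on all proper subsets of $T$, so $d_T=W_T\ge0$.

If $m'\le m$, the lowest nonzero coefficient of $J$ is therefore positive, and $J(\lambda)>0$ for small $\lambda$. If $m'>m$, then $J(\lambda)=O(\lambda^{m+2})$. In both cases $\liminf_{\lambda\downarrow0}J(\lambda)/I(\lambda)\ge0$, which proves the theorem. ∎
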